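# Worst-case complexity of the Estimation Refinement method on arbitrary convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract** The Estimation Refinement (ER) method approximates a convex body in $\mathbb R^d$, such as the feasible criterion set of a multiobjective problem, by inscribed polytopes. On a fixed smooth body of positive curvature it reaches accuracy $\varepsilon$ with $O(\varepsilon^{-(d-1)/2})$ facets and support function calculations, which is the optimal order. We study the worst case over all convex bodies of bounded asphericity, for fixed $d$ and in exact arithmetic. We prove that ER can need $\Omega(\varepsilon^{-\lfloor d^2/4\rfloor/2})$ support function calculations, and that for $d\le4$ this bound is exact up to a factor $\log^3(1/\varepsilon)$. So ER keeps the optimal exponent for these calculations if and only if $d\le3$. The number of facets is not of optimal order for $d\ge5$. As $d\to\infty$, the worst-case exponent of both quantities is $(1/8+o(1))d^2$. Optimality fails already on polytopes, that is, in linear multiobjective problems.

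**Keywords** Multicriteria optimization · Polyhedral approximation · Estimation refinement method · Upper bound theorem

## 1 Introduction

To display the Pareto frontier of a convex multiobjective problem, one first replaces the feasible criterion set (FCS) by a polytope. The Interactive Decision Maps technique, see Lotov et al. (2004), does this with the ER method of Bushenkov and Lotov (1982). ER keeps an inscribed polytope, solves a scalar optimization problem for each facet normal, and adds the optimal point that lies farthest beyond its facet. Its cost depends on the number of these support function calculations and on the number of facets.

Kamenev (1992, 1994) showed that on smooth bodies the number of iterations has the optimal order $\varepsilon^{-(d-1)/2}$. This order persists without smoothness, see Kamenev (1999). Efremov and Kamenev (2009, 2011) obtained the same order for facets and support function calculations, assuming a twice continuously differentiable boundary of positive curvature. Their constants depend on the extreme curvatures, and the FCS of a linear problem is not covered.

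For general bodies, the only estimate of these two quantities that we know comes from the upper bound theorem of McMullen (1970). Its exponent is about $d^2/4$. On the other hand, Arya et al. (2022) proved that every body of unit diameter has an $\varepsilon$-approximation with $O(\varepsilon^{-(d-1)/2})$ faces in total. It is therefore natural to ask whether ER is optimal on all convex bodies.

We show that it is not, and we measure the failure. The table gives the optimal exponent of $1/\varepsilon$ and our lower bounds for the worst-case exponents of ER.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| optimal exponent | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 |
| support function calculations | 0.5 | 1 | 2 | 3 | 4.5 | 6 | 8 |
| facets of the final polytope | 0.5 | 1 | 1.5 | 2.5 | 3.5 | 5 | 6.5 |

The bound for support function calculations is exact for $d\le4$. Both bounds have the correct leading term $d^2/8$ as $d\to\infty$.

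The closest earlier work on face numbers under a metric separation condition is Erickson (2005). It bounds three-dimensional Delaunay triangulations in terms of the spread, and obtains large regular triangulations by slightly perturbing a lattice. Our examples also use small perturbations, with the rapidly growing heights familiar from lexicographic triangulations, see De Loera et al. (2010). In addition, we must control the order in which ER chooses its points. Our upper bounds use the cap coverings of Ewald et al. (1970) and Bárány and Larman (1988), and the shallow cuttings of Matoušek (1992).

The paper is organized as follows. Section 2 describes the method and gives two elementary lemmas. Section 3 states and proves the results. Section 4 discusses their scope.

## 2 The ER method

### 2.1 The method and its complexity

Let $B$ be the unit ball, $\delta$ the Hausdorff metric and $g(u,C)$ the support function of $C$. Let $U(P)$ be the set of unit outer normals to the facets of a polytope $P$. A convex body $C\subset\mathbb R^d$, $d\ge2$, and a simplex $P^0$ with vertices on $\partial C$ form an *admissible pair* if
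$$(2d)^{-1}B\subset P^0\subset C\subset B.$$

**The ER method** Given a tolerance $\varepsilon$, perform the following steps for $n=0,1,\dots$

*Step 1.* Calculate $g(u,C)$ for those $u\in U(P^n)$ that have not been met before. Choose $u_n\in U(P^n)$ with the largest *gap* $g(u,C)-g(u,P^n)$, and denote this gap by $\gamma_n$. Stop if $\gamma_n\le\varepsilon$.

*Step 2.* Choose $p_n\in C$ with $\langle u_n,p_n\rangle=g(u_n,C)$, and put $P^{n+1}=\operatorname{conv}(P^n\cup\{p_n\})$.

Let $s(\varepsilon)$ be the total number of support function calculations and $m(\varepsilon)$ the number of facets of the last polytope. Let $S_d(\varepsilon)$ and $F_d(\varepsilon)$ be their suprema over all admissible pairs and all ways of breaking ties. Clearly $F_d\le S_d$.

Since $C\subset(1+2d\gamma_n)P^n$, we have
$$\gamma_n\le\delta(P^n,C)\le2d\,\gamma_n.\tag{1}$$
The choice of the points gives
$$\langle u_j,p_j-p_i\rangle\ge\gamma_j,\qquad\langle u_i,p_i-p_j\rangle\ge0\qquad(i<j).\tag{2}$$
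Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ depend only on the dimension.

### 2.2 Two elementary lemmas

Both lemmas are standard. The packing argument in the first goes back to Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 1** *Let $p_1,\dots,p_N$ lie in the unit ball of $\mathbb R^k$, and let $0<\varepsilon\le1$.*

*(a) If each point is at distance at least $\varepsilon$ from the convex hull of its predecessors, then $N\lesssim\varepsilon^{-(k+1)/2}$.*

*(b) Suppose there are vectors $v_j$, $|v_j|\le1$, such that $\langle v_j,p_j-p_i\rangle$ is nonnegative for all $i$ and at least $\varepsilon$ for $i<j$. Then $N\lesssim\varepsilon^{-(k-1)/2}$.*

*Proof* (a) The ball $p_j+B$ has a cap of height $\varepsilon$ outside $\operatorname{conv}\{p_1,\dots,p_{j-1}\}+B$. These caps are disjoint, lie in $2B$ and have volume $\gtrsim\varepsilon^{(k+1)/2}$.

(b) Discard $p_1$ and normalize the $v_j$. The points $p_j+v_j$ lie on the convex surface $\partial(\operatorname{conv}\{p_i\}+B)\subset2B$. Their squared mutual distances are at least $4\langle v_j-v_i,p_j-p_i\rangle\ge4\varepsilon$. □

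The *core* of a convex body is its image under the homothety with ratio $1/2$ about its centroid.

**Lemma 2** *Let an affine function $f$ be nonnegative on a convex body $K\subset\mathbb R^k$, and let $y$ lie in the core of $K$. Then $f\le2(k+1)f(y)$ on $K$.*

*Proof* Let $z$ be the centroid. Then $f(y)\ge f(z)/2$. For $x\in K$ we have $z-(x-z)/k\in K$, so $f(x)\le(k+1)f(z)$. □

## 3 Estimates of the complexity of ER

### 3.1 Main results

Put
$$\psi_d=\lfloor d^2/4\rfloor,\qquad\varphi_d=\lfloor(d-1)^2/4\rfloor+1.$$

**Theorem 1** *For every $d\ge2$ and all small $\varepsilon$,*
$$S_d(\varepsilon)\gtrsim\varepsilon^{-\psi_d/2},\qquad F_d(\varepsilon)\gtrsim\varepsilon^{-\varphi_d/2}.$$
*For $d\ge4$ both bounds are attained on polytopes on which ER meets no ties.*

These polytopes depend on $\varepsilon$. The next theorem gives a single body.

**Theorem 2** *For every $d\ge4$ there is an admissible pair for which*
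$$\limsup_{\varepsilon\to0}\frac{\log s(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\psi_d}2,\qquad\limsup_{\varepsilon\to0}\frac{\log m(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\varphi_d}2.$$

**Theorem 3** *For $d\le4$ and all small $\varepsilon$, $S_d(\varepsilon)\lesssim\varepsilon^{-\psi_d/2}\log^3(1/\varepsilon)$.*

**Theorem 4** *There is an absolute constant $a$ such that, for every $d$ and all $\varepsilon\le\varepsilon_0(d)$,*
$$F_d(\varepsilon)\le S_d(\varepsilon)\le\varepsilon^{-d^2/8-ad^{9/5}}.$$

**Corollary 1** *The relation $S_d(\varepsilon)=\varepsilon^{-(d-1)/2+o(1)}$ holds if and only if $d\le3$. Also $S_4(\varepsilon)=\varepsilon^{-2+o(1)}$. The lower and upper limits, as $\varepsilon\to0$, of $\log S_d/\log(1/\varepsilon)$ and of $\log F_d/\log(1/\varepsilon)$ are all $(1/8+o(1))d^2$ as $d\to\infty$.*

### 3.2 Lower bounds

We first construct well separated points whose convex hull has many facets.

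**Lemma 3** *For every $k\ge2$ there is $c>0$ with the following property. For all large $\Delta$ and all $L\ge1$ there are finite sets $A,A'\subset\mathbb R^k$, as close to the unit sphere as desired, such that:*

*(a) each point of $A$ is at distance at least $c/\Delta$ from all other points of $A\cup A'$;*

*(b) $A'$ has at least $c(L\Delta)^{k-1}$ points, at mutual distances at least $c/(L\Delta)$;*

*(c) $A$ is in general position, and at least $c\Delta^{\varphi_k}$ facets of $\operatorname{conv}A$ have $A'$ strictly on their inner side.*

*For $k\ge4$, the set $A$ can also be taken as close as desired to the hyperplane $x_k=0$.*

We call the facets in (c) *good*. For a good facet $G$, let $f_G$ be an affine function that vanishes on $G$ and is positive at all other points of $A\cup A'$.

*Proof* Suppose we have a set $A$ near the sphere, in general position, with diameter at least 1, mutual distances at least $\lambda\asymp1/\Delta$, and $\gtrsim\Delta^{\varphi_k}$ facets. We show that $A'$ then exists.

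The inner half-space of a facet with outer normal $u$ contains two points of $A$ at distance at least 1. So its interior contains the spherical cap of angular radius $25^\circ$ about $-u$. By averaging, some cap of radius $10^\circ$ is strictly on the inner side of a fixed fraction of the facets. The balls of radius $\lambda/4$ about the points of $A$ cover at most $3/4$ of this cap, because the open balls of twice that radius are disjoint. Take for $A'$ a maximal $\lambda/(4L)$-separated subset of the rest.

It remains to construct $A$. For $k=2,3$ we have $\varphi_k=k-1$, and we perturb a maximal $1/\Delta$-separated subset of the sphere.

We pass from $k$ to $k+2$. Take $A$ and $A'=\{b_1,\dots,b_N\}$ in $\mathbb R^k$ with $L=1$. Choose $\mu$ so that
$$\mu>2f_G(b_i)/f_G(b_l)\quad\text{for all good }G\text{ and all }i,l.\tag{3}$$
Put $s_i=\sigma\mu^i$, where $\sigma>0$ is very small. For each integer $j$ with $|j|\le0.6\Delta$, put $t_j=j/\Delta$ and $\rho_j=(1-t_j^2)^{1/2}$. With a very small $\eta>0$, define the $j$-th *layer* to consist of the points
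$$(\rho_jx,\ t_j,\ \eta t_j^2),\ \ x\in A,\qquad\big(\rho_jb_i,\ t_j+s_i,\ \eta(t_j+s_i)^2\big),\ \ 1\le i\le N.$$
The union of the layers is close to the equator of the unit sphere in $\mathbb R^{k+2}$. It has diameter at least 1 and mutual distances $\gtrsim1/\Delta$.

For a good facet $G$ and indices $i,j$, the expression
$$f_G(x/\rho_j)+f_G(b_i)\Big[\Big(\frac{t-t_j}{s_i}-1\Big)^2-1\Big]$$
is an affine function of $(x,t,\eta t^2)$. It is positive on the other layers when $\sigma$ is small. On the copy of $A$ in layer $j$ it equals $f_G$. At the copy of $b_l$ it equals
$$f_G(b_l)+f_G(b_i)\big(\mu^{2(l-i)}-2\mu^{l-i}\big),$$
which is zero for $l=i$ and positive otherwise, by (3).

So the copies of $G$ and $b_i$ span a simplicial face. There are $\gtrsim\Delta\cdot\Delta^{k-1}\cdot\Delta^{\varphi_k}=\Delta^{\varphi_{k+2}}$ such faces. They survive a small perturbation to general position, after which each facet contains $O(1)$ of them. □

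Call a polytope *generic* if the coordinates of its vertices are algebraically independent over $\mathbb Q$. We also use configurations in which some of the points lie in a common hyperplane $H$, while all free parameters are algebraically independent. In both cases:

**(G)** Any $d$ points span a hyperplane. The distances from these hyperplanes, other than $H$, to the remaining points are positive and pairwise different.

Indeed, the squared distances are nonzero rational functions of the parameters, so it suffices to check that no two coincide identically. If two distances involve different sets of $d+1$ points, one of them can be made zero by moving a point that the other does not involve. Otherwise they are two heights of one simplex, and moving one apex far away makes their ratio unbounded.

By (G), ER meets no ties on such a polytope and adds only its vertices. On a generic polytope, all the facets it creates have different normals.

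**Lemma 4** *Let $d\ge4$, and let $(Q,P^0)$ be admissible, where $Q\subset\operatorname{int}B$ is generic and $P^0$ is spanned by vertices of $Q$. Let $O$ be a sufficiently small ball about a boundary point of $Q$ that is not a vertex. There is $c=c(Q,O)>0$ such that, for all large $\Delta$, adding vertices from $\operatorname{int}O$ to $Q$ gives generic polytopes $Q'$ and $Q''$ with the following properties:*

*(a) on each of them, ER with tolerance $c\Delta^{-2}$ ends with the polytope itself;*

*(b) $Q'$ has at least $c\Delta^{\varphi_d}$ facets;*

*(c) on $Q''$, ER makes at least $c\Delta^{\psi_d}$ support function calculations.*

*Proof* In this proof constants may depend on $Q$ and $O$. We assume that $O\subset B$ and that every vertex of $Q$ is extreme in $\operatorname{conv}(Q\cup O)$. Choose a generic hyperplane $H$ that misses $Q$ and meets $\operatorname{int}O$. By a similarity, introduce coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ in which $H=\{y=0\}$, $y<0$ on $Q$, and $O$ contains the ball of radius 2 about the origin.

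Let $T$ be a finite set very close to the sphere $\{|x|=1,\ y=0\}$, and suppose (G) holds for $T$ together with the vertices of $Q$. Let $p=(x,y)\in T$ be at distance at least $\lambda$ from the rest of $T$. For a small constant $\kappa$, the linear function with gradient $(\kappa x,1)$ separates $p$ from $Q\cup(T\setminus\{p\})$ by a margin $\gtrsim\lambda^2$. By (1), ER on $\operatorname{conv}(Q\cup T)$ satisfies
$$\gamma_n\gtrsim\lambda^2\quad\text{as long as }p\notin P^n.\tag{4}$$
Likewise $\gamma_n\gtrsim1$ as long as a vertex of $Q$ is missing. Both sets $T$ below have mutual distances $\gtrsim1/\Delta$, so (a) follows.

*Construction of $Q'$.* Take the set $A$ of Lemma 3 with $k=d$. After a perturbation and possibly a reflection, at least half of its facets face upwards. Multiply all $y$-coordinates by a very small number. These facets become almost horizontal, so they are facets of $\operatorname{conv}(Q\cup A)$. A further perturbation makes this polytope generic.

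*Construction of $Q''$.* Take $T=A\cup A'\subset H$ from Lemma 3 with $k=d-1$, and perturb it within $H$ so that (G) holds. Run ER on $\operatorname{conv}(Q\cup T)$.

Until the last point of $A$ has been added, (4) gives $\gamma_n\gtrsim\Delta^{-2}$, with a constant independent of $L$. Apply (2) and Lemma 1(b) in $H$, using the $x$-components of the $u_n$. It follows that only $O(\Delta^{d-2})$ points of $T$ have been added by then. Fix $L$ so large that $N\ge\Delta^{d-2}$ points of $A'$ are added later. Call them $b_1,\dots,b_N$, in the order of addition.

Any sufficiently small displacement of the points of $T$ leaves this order unchanged. Indeed, the facets of $P^n$ outside $H$ are simplices and persist. A facet in $H$ breaks into facets with arbitrarily small gaps. All the choices made by ER are strict, by (G).

Now raise $b_i$ to the height $s_i=\sigma\mu^i$, with $\mu$ as in (3) and $\sigma$ very small. For a good facet $G$ consider the function
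$$f_G(x)-f_G(b_i)\,y/s_i.$$
It vanishes on $G$ and at $b_i$. It is positive on $Q$, at the other points of height zero, and at $b_1,\dots,b_{i-1}$. So $G$ and $b_i$ span a facet at the moment when $b_i$ is added.

These facets survive a much smaller perturbation that makes the polytope generic. Their number is $\gtrsim\Delta^{d-2+\varphi_{d-1}}=\Delta^{\psi_d}$. □

*Proof of Theorem 1* For $d\le3$ both exponents equal $(d-1)/2$, and the ball gives the bounds. For $d\ge4$ apply Lemma 4 to a fixed generic, almost regular simplex $Q=P^0$, with $\Delta=(c/\varepsilon)^{1/2}$. □

*Proof of Theorem 2* Start from the same simplex $Q_0$. Obtain $Q_{i+1}$ from $Q_i$ by Lemma 4, with a ball $O_i$ and a resulting tolerance $\varepsilon_{i+1}$, using $Q'$ and $Q''$ alternately. Since $Q_{i+1}$ has vertices in $\operatorname{int}O_i$, we can take $O_{i+1}\subset O_i$.

Take $O_i$ so small that ER with tolerance $\varepsilon_i$ behaves on every body between $Q_i$ and $\operatorname{conv}(Q_i\cup O_i)$ exactly as on $Q_i$. This is possible for the following reason. Each of the finitely many directions with a positive gap has a unique maximizing vertex, which a small $O_i$ does not affect. A zero gap grows by at most the radius of $O_i$.

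At each stage take $\Delta$ so large that $\varepsilon_i\to0$ and the count in Lemma 4 is at least $\varepsilon_i^{-\varphi_d/2+1/i}$ or $\varepsilon_i^{-\psi_d/2+1/i}$, respectively. The closure of $\bigcup Q_i$ is the required body. □

*Remark* Every vertex of $Q'$ is at distance $\gtrsim\varepsilon$ from the convex hull of the others. So the facet bound of Theorem 1 applies to any method whose output is the convex hull of extreme points of the body.

### 3.3 Dimensions two, three and four

*Proof of Theorem 3* For $d=2$ each iteration creates at most two normals, and Lemma 1(b) applies. Let $d\in\{3,4\}$, so that $\psi_d/2=d-2$.

Fix $\tau\ge\varepsilon$, and let $I$ be the set of completed iterations $n$ with $\delta(P^n,C)>\tau$. We show that those with $\delta(P^n,C)\le2\tau$ create $O(\tau^{2-d}\log^3(1/\tau))$ normals. Summing over $\tau=2^i\varepsilon$ then proves the theorem. We may assume that $\tau$ is small, since otherwise $|I|=O(1)$.

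*Reduction to pairs of points.* Every new facet of $P^{n+1}$ contains $p_n$. The vertex figure at $p_n$ has dimension at most three. By Euler's formula, $p_n$ lies in at most twice as many facets as edges. When $\delta(P^n,C)\le2\tau$, each of these edges lies in a *cap of width $2\tau$*, that is, in a set
$$\{x\in C:\ g(u,C)-\langle u,x\rangle\le2\tau\},\qquad|u|=1.$$
At most $d+1$ of the edges end in vertices of $P^0$. It is therefore enough to count the pairs $(i,j)\in I^2$, with $i=j$ allowed, for which $p_i$ and $p_j$ lie in a common cap of width $2\tau$.

Choose a maximal family of such caps with pairwise disjoint cores. Enlarge each to the parallel cap $\Gamma$ of width $4(d+1)\tau$. By Lemma 2, every cap of width $2\tau$ lies in some $\Gamma$. The volume of $\Gamma$ is at most a constant times that of the core it came from. We must bound $\sum_\Gamma N_\Gamma^2$, where $N_\Gamma$ is the number of $i\in I$ with $p_i\in\Gamma$.

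*Oscillation of the normals.* Let $f$ be the gauge function of $C$. Let $\omega_\ell(x)$ be the diameter of the set of all subgradients of $f$ at points within distance $\ell$ of $x$. Then $\omega_\ell\le4d$, and for $t=2\sqrt d\,\ell$,
$$\ell\,\omega_\ell(x)\lesssim\sum_{l=1}^d\big[f(x+te_l)+f(x-te_l)-2f(x)\big].$$
To see this, subtract from $f$ an affine function supporting it at $x$. The remainder is nonnegative, and it is bounded by the right-hand side on the ball of radius $2\ell$ about $x$.

Each summand is nonnegative. Its integral along any segment parallel to $e_l$ telescopes to $O(t^2)$, because $f$ is Lipschitz. Hence $\int_C\omega_\ell\lesssim\ell$.

By homogeneity, $\omega_\ell(\alpha x)\ge\omega_\ell(x)$ for $0<\alpha\le1$. All our caps lie in a shell $\Sigma=\{1-O(\tau)\le f\le1\}$. The mean of $\omega_\ell$ over $\Sigma$ is at most its mean over $C$, so
$$\int_\Sigma\omega_\ell\lesssim\tau\ell.\tag{5}$$

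*The number of points in one cap.* Rescale each $u_i$ so that $g(u_i,C)=1$. It is then a subgradient of $f$ at $p_i$, and $1\le|u_i|\le2d$. By (1), the inequalities (2) hold on $I$ with $\gamma_j$ replaced by $\tau'=\tau/(2d)$.

Regard the normal of $\Gamma$ as vertical. Enclose the horizontal projection of $\Gamma$ in a box of comparable volume, with sides $a_1\ge\dots\ge a_{d-1}$ along the coordinate axes. Since $\Gamma$ contains a ball of radius $\gtrsim\tau$,
$$a_{d-1}\gtrsim\tau,\qquad\operatorname{vol}\Gamma\gtrsim\tau a_1\cdots a_{d-1}.$$
Let $\ell\asymp a_1$ be a power of two that exceeds a large constant multiple of $a_1$. Put $\omega=\omega_\ell(x)$ for an arbitrary $x\in\Gamma$. Write $x_i,v_i$ for the horizontal parts of $p_i,u_i$. A top point $p$ of $\Gamma$ has a vertical subgradient, so $|v_i|\le\omega$ whenever $p_i\in\Gamma$.

We also have $\omega a_{d-1}\gtrsim\tau$. Indeed, move $p$ along the shortest side of the box by a large constant multiple of $a_{d-1}$, reaching $p'$. If $f(p')\le1+\tau$, then $p'/f(p')$ lies in $\Gamma$ but projects outside the box. So $f$ increases by more than $\tau$ along this horizontal segment.

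Cut $\Gamma$ into $O(1)$ horizontal slabs of thickness at most $\tau'/(20d)$. For $i<j$ in one slab,
$$\langle v_j,x_j-x_i\rangle\ge0.9\tau',\qquad\langle v_i,x_i-x_j\rangle\ge-0.1\tau'.$$
Divide these points into $O(\log(1/\tau))$ classes according to the first coordinate $v_{j1}$.

- In one class $|v_{j1}|\le\tau'/20$. There we replace $v_{j1}$ by zero.
- In every other class $v_{j1}$ has a fixed sign and $\beta\le|v_{j1}|\le2\beta$. There we multiply $v_j$ by $\beta/|v_{j1}|\in[1/2,1]$.

Within a class the first coordinates of the $v_j$ are now equal, and
$$\sum_{l=2}^{d-1}(v_{jl}-v_{il})(x_{jl}-x_{il})\ge\tau'/3.$$
Hence the points of $\mathbb R^{d-2}$ with coordinates $x_{jl}\sqrt{\omega/a_l}+v_{jl}\sqrt{a_l/\omega}$, $2\le l\le d-1$, have mutual distances at least $\sqrt{\tau'}$. They lie in a box with sides $3\sqrt{a_l\omega}\gtrsim\sqrt\tau$. Using $\omega\lesssim1$ and $d\ge3$, we get
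$$N_\Gamma^2\lesssim\log^2(1/\tau)\prod_{l=2}^{d-1}\frac{a_l\omega}\tau\lesssim\log^2(1/\tau)\,\frac{\omega_\ell(x)\operatorname{vol}\Gamma}{\tau^{d-1}\ell}\qquad(x\in\Gamma).$$

Average this over the core that belongs to $\Gamma$. The cores are disjoint, so by (5) the caps with a given $\ell$ contribute $O(\tau^{2-d}\log^2(1/\tau))$ in total. There are $O(\log(1/\tau))$ values of $\ell$. □

### 3.4 The upper bound in general dimension

Call a finite set $V\subset B$ *$\Delta$-sparse* if, for each $k=0,\dots,d$, fewer than $\Delta^{k+2}$ of its points lie within distance $\Delta^{-2}$ of any $k$-flat. In particular, $|V|<\Delta^{d+2}$.

**Proposition 1** *There is an absolute constant $a'$ such that, for $\Delta\ge\Delta_0(d)$, a $d$-polytope spanned by a $\Delta$-sparse set has at most $\Delta^{d^2/4+a'd^{9/5}}$ facets.*

*Proof of Theorem 4* Put $\Delta=2\varepsilon^{-1/2}$. Each $p_n$ is farther than $\varepsilon$ from $P^n$. Take the points $p_n$ within $\varepsilon/4=\Delta^{-2}$ of a $k$-flat and project them onto it. Each projection is farther than $\varepsilon/2$ from the convex hull of the earlier ones. By Lemma 1(a) there are $O(\Delta^{k+1})$ of them.

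So for small $\varepsilon$ the points $p_n$ and the vertices of $P^0$ form a $\Delta$-sparse set. Apply Proposition 1 to each of the fewer than $\Delta^{d+2}$ polytopes $P^n$. □

The idea behind Proposition 1 is to shorten, step by step, a list that contains the vertices of a facet. Suppose the list has $\Delta^k$ points. We find a large part of it on which the affine function defining the facet is small. By sparsity, this function is almost constant in about $k$ directions. The upper bound theorem can then be used in dimension about $d-k$, and $\int_0^d\frac{d-k}2\,dk=d^2/4$.

**Conventions** A small perturbation keeps $V$ sparse and does not decrease the number of facets. So we assume that $V$ is in general position.

Represent each facet by an affine function $h$ that is positive on $V$, attains its minimum over $V$ exactly at the $d$ vertices of the facet, and is at least $4\min_Vh$ elsewhere on $V$. Identify a point $w$ with the vector $(w,1)\in\mathbb R^D$, where $D=d+1$. Affine functions become linear functionals, with the Euclidean norm.

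To *thin* a family $\mathcal F$ of facets *at cost $\chi$* is to keep at least $|\mathcal F|/\chi$ of its members. Costs multiply. Put
$$q=\lceil d^{1/5}\rceil\ge2,\qquad r=\Delta^{1/q},\qquad R=\Delta^{q^2},\qquad\Lambda=\Delta^3.$$
We write $X\lessapprox Y$ if $X\le Y(\log\Delta)^{O(1)}$. In the terms $O(q^j)$ the constants are absolute.

The first lemma is a form of the shallow cutting lemma of Matoušek (1992). Its proof uses a consequence of the upper bound theorem: a pointed cone in $\mathbb R^b$ given by $N$ linear inequalities is a union of $O_b(N^{b/2})$ simplicial cones, see McMullen (1970) and Clarkson (1988).

**Lemma 5** *Let $X_1,\dots,X_p$ be lists of $\Delta^{O(1)}$ vectors, where $p\le q^3+1$, and let $t_j\ge\max(1,|X_j|/r)$. Let $\mathcal S$ be a linear space of functionals. Suppose each $h\in\mathcal F$ is given $\tilde h\in\mathcal S$ and numbers $\tau_1,\dots,\tau_p$ such that*
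$$Z_j(h)=\{x\in X_j:\ \tilde h(x)<\tau_j\}$$
*has at most $t_j$ elements. After thinning at cost $O(r^{(\dim\mathcal S+p)/2})$, there are sublists $Y_j\subset X_j$, $|Y_j|\lessapprox t_j$, that contain $Z_j(h)$ for all $h$.*

*Proof* Sample each element of $X_j$ independently with probability $1/(2t_j)$. For a given $h$, the sample misses all the $Z_j(h)$ with probability at least $2^{-p}$.

There are $\Delta^{O(1)}$ sets of the form $\{x\in X_j:f(x)<\tau\}$ with $f$ linear. So, for a large constant $\kappa$, the following holds with probability at least $1-2^{-p-1}$: the sample has size $O(r)$ and meets every such set with more than $\kappa t_j\log\Delta$ elements. Fix such a sample that misses the $Z_j(h)$ for a fraction $2^{-p-1}$ of $\mathcal F$.

For these $h$, the vector $(\tilde h,\tau_1,\dots,\tau_p)$ lies in the cone defined by the inequalities $\tilde h(x)\ge\tau_j$, one for each sampled $x\in X_j$. Intersect this cone with the orthants and cut the pieces into simplicial cones. Keep the simplicial cone that contains the most vectors. Let $Y_j$ consist of those $x\in X_j$ whose inequality is violated by one of its generators. Each generator satisfies all sampled inequalities, so $|Y_j|\lessapprox t_j$. □

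The next lemma supplies the space $\mathcal S$.

**Lemma 6** *Let $W\subset V$ and $\Delta^{11q^4}\le t\le|W|\le Rt$. After thinning $\mathcal F$ at cost $\lessapprox R^{q+1}$, there are*

- *decompositions $w=z_1(w)+\dots+z_D(w)$, $w\in W$, into vectors of length $O(1)$,*
- *numbers $\theta=\theta(h)\ge4\min_Vh$,*
- *a linear space $\mathcal S$ of functionals with $\dim\mathcal S\le d-\log_\Delta t+O(q^4)$,*

*such that the following holds for each $h$, with $\nu_h(w)=\max_j|h(z_j(w))|$:*

*(i) $\nu_h(w)>h(w)$ for at most $O(|W|/r)$ points $w\in W$;*

*(ii) fewer than $t$ points $w\in W$ have both $h(w)<\theta$ and $\nu_h(w)<\Lambda\theta$;*

*(iii) $\operatorname{dist}(h,\mathcal S)\lesssim\Delta^2\theta$.*

*Proof* *Step 1: the decompositions.* Form a list of $\lceil r\rceil$ independent uniform members of $\mathcal F$ and the $2d$ functions $2\pm x_l$. For $w\in W$, choose $g_1,\dots,g_D$ from this list so as to maximize $|\det(g_j/g_j(w))|$. Let $e_1,\dots,e_D$ be the basis dual to $g_1,\dots,g_D$, and put $z_j(w)=g_j(w)e_j$.

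By Cramer's rule, $|g(z_j(w))|\le g(w)$ for every $g$ in the list. For $g=2\pm x_l$ this gives $|z_j(w)|=O(1)$.

Let $h$ be one more random member of $\mathcal F$. If $\nu_h(w)>h(w)$, then exchanging some $g_j$ for $h$ increases the determinant. So $h$ belongs to every maximizing basis of the enlarged list. At most $D$ members of the list have this property, so by symmetry its probability is at most $D/r$. Fix a sample for which the fraction of such pairs $(h,w)$ is at most $D/r$. Thinning at cost 2 gives (i).

Let $\theta$ be the $\lceil t\rceil$-th smallest value of $\max(h(w),\nu_h(w)/\Lambda)$ on $W$. Then (ii) holds, and $\theta\ge4\min_Vh$ because $t>d$. For the rest of the proof, rescale each $h$ so that $\theta=1$. At least $t$ points then have $h(w)\le1$ and $\nu_h(w)\le\Lambda$. Call them *low* for $h$.

*Step 2: a large set on which all $h$ are bounded.* The choice of basis divides $W$ into $O(r^D)$ classes. In one class, the condition $\nu_h(w)\le\Lambda$ imposes an upper bound on each of $g_1(w),\dots,g_D(w)$.

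Sort the class by each $g_j$. Call an intersection of $D$ dyadic intervals of ranks, one for each order, a *block*. Each point lies in $\lessapprox1$ blocks. The set $\{\nu_h\le\Lambda\}$ is a union of $\lessapprox r^D$ blocks, and $h\le D\Lambda$ on it. At least $t/2$ low points lie in those of these blocks that have size $\gtrapprox tr^{-D}$.

The sizes of all blocks sum to $\lessapprox Rt$. By averaging, there are a block $W'$ with $|W'|\gtrapprox tr^{-D}$ and a number $\rho\gtrapprox1/R$ such that, after thinning at cost $1/\rho$, every $h$ satisfies
$$h\le D\Lambda\ \text{ on }W',\qquad h\le1\ \text{ at no fewer than }\rho|W'|\text{ points of }W'.$$

*Step 3: a large set on which all $h$ are $O(1)$.* For $X\subset W'$ define a convex body of functionals by
$$K(X)=\{f:\ 0\le f\le D\Lambda\text{ on }W',\ f\le1\text{ on }X\}.$$
It contains $K(\emptyset)/(D\Lambda)$. Put $\lambda=(D\Lambda)^{D/q}$. Call $w\in W'$ *popular* if $h(w)\le1$ for at least a fraction $\rho/2$ of the current family. There are always at least $\rho|W'|/2$ popular points.

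Start with $X=\emptyset$. While some popular $w$ satisfies $\operatorname{vol}K(X\cup\{w\})<\operatorname{vol}K(X)/\lambda$, add it to $X$ and keep only the $h$ with $h(w)\le1$. This happens fewer than $q$ times, each time at cost $2/\rho$.

When the process stops, the core of $K(X\cup\{w\})$ fills at least $2^{-D}/\lambda$ of $K(X)$, for every popular $w$. So some functional $f$ lies in these cores for all $w$ in a set $E$ of popular points with $|E|\gtrsim\rho|W'|/\lambda$. Since $D\le2q^5$,
$$|E|\gtrapprox t\,\Delta^{-q^2-4D/q},\qquad\text{and hence}\qquad|E|\ge t\,\Delta^{-10q^4}.$$

Choose $w_0\in E$ and keep only the $h$ with $h(w_0)\le1$, at cost $2/\rho$. All remaining $h$ belong to $K(X\cup\{w_0\})$. For $w\in E$, evaluation at $w$ is nonnegative on this body and is at most 1 at its core point $f$. By Lemma 2,
$$0<h\le2(D+1)\quad\text{on }E.$$

*Step 4: the space.* Let $j$ be the largest integer with $\Delta^{j+1}\le|E|$. Then $1\le j\le d$. By sparsity, $E$ is not within $\Delta^{-2}$ of a $(j-1)$-flat. By John's theorem, $\operatorname{conv}E$ contains an ellipsoid whose $j$ longest semiaxes exceed $\Delta^{-2}/d$. The gradient of $h$ along the span of these axes is therefore $O(\Delta^2)$.

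Let $\mathcal S$ consist of the affine functions that are constant along this span. Then $\dim\mathcal S=D-j$, and (iii) holds. □

We now combine the two lemmas. Put $b=q^2-q-1$, so that $b\ge q^2/4$.

**Lemma 7** *Suppose the vertices of all facets in $\mathcal F$ lie in a set of at most $\Delta^k$ points, where $12q^4\le k\le d+2$. After thinning at cost $\Delta^{q^2(d-k)/2+O(q^6)}$, they lie in a set of at most $\Delta^{k-b}$ points.*

*Proof* Let $W_0\subset V$ be the given set, and put $t=\Delta^k/R$. We may assume that $|W_0|\ge t$. We perform rounds $i=0,\dots,q^3-1$.

Before round $i$, all vertices lie in $W_i\cup X_0\cup\dots\cup X_{i-1}$, where $|W_i|\ge t$. Each earlier round $j$ has produced numbers $\theta_j=\theta_j(h)$ and a space $\mathcal S_j$ by Lemma 6, and
$$\text{for each }h,\ \text{fewer than }t\text{ points of }X_j\text{ have }h(w)<\theta_j.\tag{6}$$
The set $X_j$ becomes *active* in the first later round whose number is a multiple of $q^2$, and then stays active. Round $i$ has three steps.

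1. This step is made only when $i$ is a positive multiple of $q^2$. At constant cost, arrange that the same index $j<i$ minimizes $\theta_j(h)$ for all $h$. By Lemma 6(iii), the component of $h/\theta_j$ orthogonal to $\mathcal S_j$ has length $O(\Delta^2)$. At cost $O(\Delta^{2D})$, fix this component to within $1/10$. Adjoining one functional to $\mathcal S_j$ gives a space $\mathcal S^*$ with $\operatorname{dist}(h,\mathcal S^*)\le\theta_l/10$ for all active $X_l$.

2. Apply Lemma 6 to $W_i$, obtaining $\theta_i$ and $\mathcal S_i$. If $\mathcal S^*$ has been defined, arrange at cost 2 that the same one of $\mathcal S_i,\mathcal S^*$ is nearer to every $h$, and call it $\mathcal S$. Otherwise put $\mathcal S=\mathcal S_i$. Let $\tilde h$ be the projection of $h$ onto $\mathcal S$. Then $|h-\tilde h|\lesssim\Delta^2\theta_i$, and $|h-\tilde h|\le\theta_j/10$ for all active $X_j$.

3. Apply Lemma 5 to $\mathcal S$ and the following lists. The first list consists of the vectors $w\pm z_l(w)$, where $w\in W_i$ and $1\le l\le D$. Its threshold is $-\Lambda\theta_i/2$. The other lists are the active sets $X_j$, with thresholds $\theta_j/2$.

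We examine step 3, recalling that $\Lambda=\Delta^3$. If $\tilde h$ is below the threshold on a vector $w\pm z_l(w)$, then $h$ is negative on it, so $\nu_h(w)>h(w)$. By Lemma 6(i) there are $O(|W_i|/r)$ such vectors. Conversely, if $h(w)<\theta_i$ and $\nu_h(w)\ge\Lambda\theta_i$, then one of the vectors of $w$ is below the threshold.

Let $W_{i+1}$ consist of the points that have a vector in the first output list. If necessary, pad it with points of $W_i$ to size $\lceil t\rceil$. Put $X_i=W_i\setminus W_{i+1}$. By Lemma 6(ii), property (6) holds for $X_i$. Moreover,
$$|W_{i+1}|\lessapprox|W_i|/r+t.$$

On an active $X_j$ the values of $h$ and $\tilde h$ differ by at most $0.15\,\theta_j$. By (6), fewer than $t$ of its points are below the threshold. They include every vertex of the facet $h$ that lies in $X_j$, since $h\le\theta_j/4$ at such a vertex. So we replace $X_j$ by its output list, which has size $\lessapprox|X_j|/r+t$. This completes the round.

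*The sizes.* Since $t=\Delta^kr^{-q^3}$, we have $|W_i|\lessapprox\Delta^kr^{-i}$. The set $X_j$ starts with at most $|W_j|$ points and is shortened in every round from $j+q^2$ on. So at the end all the sets together have
$$\lessapprox\Delta^kr^{-(q^3-q^2)}=\Delta^{k-q^2+q}$$
points. For large $\Delta$ this is at most $\Delta^{k-b}$.

*The cost.* All spaces have dimension at most $d-k+O(q^4)$. Measured in powers of $\Delta$, step 2 costs $O(q^3)$ and step 3 costs $(d-k)/(2q)+O(q^3)$. Each is made $q^3$ times. Step 1 costs $O(q^5)$ and is made fewer than $q$ times. The total is $q^2(d-k)/2+O(q^6)$. □

*Proof of Proposition 1* Start with the family of all facets. Apply Lemma 7 with $k_i=d+2-ib$, for $i=0,1,\dots$, as long as $k_i\ge12q^4$. The number $J$ of applications satisfies $Jb\le d+2$, so $J=O(q^3)$. The exponent of the total cost is at most
$$\sum_{i<J}\Big(\frac{b\cdot ib}2+O(q^6)\Big)\le\frac{(d+2)^2}4+O(q^9).$$
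The remaining facets have their $d$ vertices in a set of at most $\Delta^{12q^4}$ points. So there are at most $\Delta^{O(q^9)}$ of them. Finally, $q^9\le2^9d^{9/5}$. □

## 4 Conclusions

The optimality of ER proved by Efremov and Kamenev (2009) for smooth bodies of positive curvature does not extend to general convex bodies. For support function calculations, the optimal exponent survives with two and three criteria and is lost from four criteria on. With four criteria the worst-case exponent is exactly 2. With many criteria it grows like $d^2/8$, which is half of the exponent given by the upper bound theorem.

For $d\ge5$, no other rule for choosing extreme points can restore the optimal number of facets. A facet-optimal inner method has to use vertices that are not extreme points of the body.

Several questions remain open. We have not determined the exact exponents for $d\ge5$, and the error term in Theorem 4 makes that theorem informative only for large $d$. For the number of facets in dimension four we know only that the exponent lies between $3/2$ and $2$. We conjecture that both exponents in Theorem 1 are exact in every dimension.

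All results concern ER as stated in Section 2.1, in exact arithmetic. The examples use very small perturbations. They give no lower bound for implementations that merge nearly coplanar facets or skip some of the calculations.
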